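\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\rev}{\mathsf{rev}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\myerson}{\widetilde{p}}

\title{A Short Proof of the Optimal Auction for a Bidder\\ with an Ex Post ROI Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Advertisers often require a minimum return on investment (ROI). Lv, Bei, Zheng and Wu found the revenue-optimal way to sell one item to one bidder with a public ex post ROI constraint, when the value has a continuous density on a bounded interval and satisfies decreasing marginal revenue (DMR). The allocation is a power of the value, and is charged at first price until it reaches one. We give a short, self-contained proof of this theorem. One envelope inequality shows that, under DMR, a truthful auction with positive revenue earns no more than the power-law auction with the same largest payment. The proof needs no payment characterization, no perturbation of an optimal auction, and no reduction to convex menus. It assumes no smoothness of the allocation rule, and it shows that the optimum is unique up to a set of values of probability zero.
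\end{abstract}

\section{Introduction}

In online advertising, a buyer commonly tells the platform that the value she receives must be at least $M$ times what she pays, for some target $M>1$. This is a constraint on her return on investment (ROI). It is called \emph{ex post} if it must hold at every realized value, and \emph{ex ante} if it need only hold on average over values.

The ex post constraint changes auction design even when there is one bidder and her target is public. Without the constraint, a posted price is optimal~\cite{myerson}. With it, Lv, Bei, Zheng and Wu~\cite{lv} showed that the optimal auction under decreasing marginal revenue (DMR) sells a continuum of lotteries. The difficulty is that a bidder may be unable to afford a higher report. Some incentive constraints then disappear, and the payment is no longer linear in the allocation rule. This paper shows that the optimum can be identified without working out that nonlinear dependence.

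\subsection{Our Results}

We give a new proof of the main theorem of~\cite{lv}, stated below as Theorem~\ref{thm:opt}. Consider one bidder with public target $M>1$, whose value has a continuous density on $[0,H]$ and satisfies DMR. The theorem says that, for an explicit threshold $D$, the \emph{power-law auction}
\begin{equation}\label{eq:power}
 x_D(v)=\min\{v/D,\,1\}^{\frac1{M-1}},\qquad p_D(v)=\min\{v,D\}\,x_D(v)
\end{equation}
is optimal, where $x_D$ is the allocation and $p_D$ is the payment.

The idea is to take an arbitrary truthful auction $(x,p)$ with positive revenue, and compare it with~\eqref{eq:power} for the choice $D=p(H)$. The ROI constraint and the incentive not to underbid give
\[
 \int_t^H\frac{p(v)}{v^2}\diff v\ \le\ \int_t^H\frac{p_D(v)}{v^2}\diff v\qquad\text{for all }t\in(0,H].
\]
This inequality does not involve the value distribution. Under DMR, the revenue is a non-negative combination of these integrals, so $p_D$ earns at least as much as $p$. It remains only to optimize the number $D$.

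The argument applies to every truthful auction, so it removes the differentiability assumptions of~\cite{lv} on the allocation rule, and it proves that an optimum exists. Its equality case gives uniqueness at all positive values of positive density. For completeness we also prove the other theorem of~\cite{lv}, the payment characterization for right-continuous allocation rules with $p(0)=0$. Our proof of Theorem~\ref{thm:opt} does not use that payment formula.

\subsection{Related work}

Auction design under ex ante ROI constraints is studied in~\cite{golrezaei,balseiro}, and deterministic auctions under ex post constraints in~\cite{cavallo}. We know of two earlier derivations of the power-law optimum.

The first is that of Lv \emph{et al.}~\cite{lv}, to whom the two theorems are due. They begin with the payment characterization. They then modify an optimal auction in three separate lemmas, showing that it gives no rebate, that it charges first price wherever the allocation increases, and that its only flat interval is at the top. A differential equation yields the power law. Our Lemmas~\ref{lem:envelope} and~\ref{lem:compare} replace this entire chain, apart from monotonicity. Their third lemma already uses DMR to compare one particular allocation shape with a power law, and our last step, the choice of $D$, is essentially theirs.

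The second is that of Zhuang \emph{et al.}~\cite{zhuang}, within a study that also allows private targets. They replace the menu of a truthful auction by its lower convex envelope and prove that no type then pays less \cite[Theorem~7]{zhuang}. They describe the demand for each quantity by an affordability cutoff and a marginal-price cutoff, and obtain a power-law pricing function under DMR \cite[Theorem~9]{zhuang}. Compared with this route, ours omits the reduction and the analysis of demand under a general convex menu, because the competing auction is never altered. (This comparison is with the route described in their main text, not with the details of their appendix.) We use their menu form of~\eqref{eq:power} to check that it is truthful.

Our tools are standard. Lemma~\ref{lem:envelope} is a one-sided version of the envelope argument~\cite{myerson,milgrom}, written in the variable $1/v$. Working with downward incentive constraints goes back at least to Moore~\cite{moore}; see~\cite{berzack} for recent work on buyers whose deviations are restricted. The integrating factor in Lemma~\ref{lem:compare} is the one from Gr\"onwall's inequality. The DMR condition appears in~\cite{che,devanur}, and its reformulation as monotonicity of $v^2f(v)$ is not new. Our contribution is the direct comparison at $D=p(H)$.

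\section{Preliminaries}

We use the model of~\cite{lv}, and write $H$ for their $v_{\mathsf{max}}$. A bidder has a public ROI target $1<M<\infty$ and a private value $v\in[0,H]$. The value is normalized so that the item is worth $Mv$ to her. An auction consists of an allocation rule $x:[0,H]\to[0,1]$ and a payment rule $p:[0,H]\to\mathbb R$. We say that type $v$ can \emph{afford} the report $w$ if $p(w)\le vx(w)$. Her utility from this report is $Mvx(w)-p(w)$ if she can afford it, and $-\infty$ otherwise.

\begin{defi}[Truthfulness]
An auction is \emph{truthful} if it is individually rational (IR) and dominant-strategy incentive compatible (DSIC). Equivalently, for all $v,w\in[0,H]$,
\begin{align}
 p(v)&\le vx(v),\label{eq:roi}\\
 Mvx(v)-p(v)&\ge Mvx(w)-p(w)\quad\text{whenever $v$ can afford $w$.}\label{eq:ic}
\end{align}
\end{defi}

By~\eqref{eq:roi}, a lower report is always affordable. Every truthful auction therefore satisfies
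\begin{equation}\label{eq:down}
 p(v)-p(w)\le Mv\,\bigl(x(v)-x(w)\bigr)\qquad\text{for }w<v.
\end{equation}

The value has distribution function $F$, with a continuous density $f$ on $[0,H]$. The revenue is $\rev(p)=\int_0^Hp(v)f(v)\diff v$, and an auction is \emph{optimal} if it maximizes revenue among truthful auctions. Throughout, we put
\[
 a=\frac1{M-1},\qquad\text{so that}\qquad aM=a+1.
\]

\section{The Structure of DSIC Auctions}

The results of this section do not involve $F$. They also apply to each of several bidders, once the other bids are fixed. Let $\myerson(v)=vx(v)-\int_0^vx(z)\diff z$ be the Myerson payment.

\begin{thm}[Characterization~\cite{lv}]\label{thm:char}
Let $x$ be right-continuous and let $p(0)=0$. Then $(x,p)$ is DSIC if and only if $x$ is non-decreasing and, for all $v$,
\begin{equation}\label{eq:payment}
 p(v)=M\myerson(v)-\max_{0\le z\le v}\{M\myerson(z)-zx(z)\}.
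\end{equation}
\end{thm}

Both hypotheses are also assumed in~\cite{lv}. The next section needs only monotonicity, which holds without them. We prove it here and leave the rest of Theorem~\ref{thm:char} to Appendix~\ref{app:char}.

\begin{lem}\label{lem:mono}
In every truthful auction, $x$ and $p$ are non-decreasing.
\end{lem}

\begin{proof}
Let $w<v$. If $w$ can afford $v$, then~\eqref{eq:ic} gives $p(v)-p(w)\ge Mw(x(v)-x(w))$. If not, then $p(v)>wx(v)$, and~\eqref{eq:roi} gives $p(v)-p(w)>w(x(v)-x(w))$. Together with~\eqref{eq:down}, this shows that for some $c\in\{w,Mw\}$,
\[
 c\,\bigl(x(v)-x(w)\bigr)\le p(v)-p(w)\le Mv\,\bigl(x(v)-x(w)\bigr).
\]
Since $0\le c<Mv$, we get $x(v)\ge x(w)$, and then $p(v)\ge p(w)$.
\end{proof}

\section{The Optimal Auction for a Single Bidder}

We now turn to revenue. An example from~\cite{lv} shows what to expect.

\begin{exmp}
Let $M=2$ and let $v$ be uniform on $[0,1]$. The best posted price earns $1/4$. The power-law auction~\eqref{eq:power} earns $D-2D^2/3$, which reaches $3/8$ at $D=3/4$.
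\end{exmp}

\begin{defi}[Decreasing Marginal Revenue, DMR]
The distribution $F$ satisfies DMR if $\psi(v)=vf(v)+F(v)-1$ is non-decreasing on $[0,H]$.
\end{defi}

\begin{thm}[Optimal auction~\cite{lv}]\label{thm:opt}
Consider one bidder with public target $M>1$, whose value distribution has a continuous density on $[0,H]$ and satisfies DMR. Let
\[
 I(D)=\int_0^D\psi(v)\,v^{\frac1{M-1}}\diff v.
\]
Then $I(H)>0$, the function $I$ has exactly one zero $D^*$ in $(0,H)$, and the following auction is truthful and optimal:
\begin{itemize}
 \item for $v<D^*$, it allocates $x(v)=(v/D^*)^{\frac1{M-1}}$ and charges $p(v)=vx(v)$;
 \item for $v\ge D^*$, it allocates $x(v)=1$ and charges $p(v)=D^*$.
\end{itemize}
Every optimal auction agrees with this one at each $v>0$ with $f(v)>0$.
\end{thm}

The statement in~\cite{lv} has a second case, with threshold $H$ when $I(H)\le0$. Since $I(H)>0$ always holds, that case never occurs.

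The proof goes as follows. We first bound the bidder's utility from both sides in terms of payments alone. We then check where the power-law auctions make these bounds tight. Subtracting gives the comparison announced in the introduction, and only after that does the distribution enter.

For $v>0$, let $h(v)=Mx(v)-p(v)/v$ be the truthful utility divided by $v$.

\begin{lem}\label{lem:envelope}
Every truthful auction satisfies, for $0<v\le H$,
\begin{equation}\label{eq:bounds}
 (M-1)\frac{p(v)}{v}\ \le\ h(v)\ \le\ M-\frac{p(H)}{H}-\int_v^H\frac{p(z)}{z^2}\diff z.
\end{equation}
\end{lem}

\begin{proof}
The lower bound is~\eqref{eq:roi}. For $0<w<z$, inequality~\eqref{eq:down} rearranges to
\[
 h(z)-h(w)\ge p(w)\Bigl(\frac1w-\frac1z\Bigr).
\]
Sum this over consecutive points of a partition of $[v,H]$, and let the mesh tend to zero. Since $p$ is monotone, the sums on the right converge, and we obtain $h(H)-h(v)\ge\int_v^Hp(z)z^{-2}\diff z$. Finally, $h(H)\le M-p(H)/H$ because $x(H)\le1$.
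\end{proof}

\begin{pro}\label{prop:power}
For $D\in(0,H]$, the auction $(x_D,p_D)$ of~\eqref{eq:power} is truthful. It attains the lower bound in~\eqref{eq:bounds} on $(0,D]$, and the upper bound on $(0,H]$.
\end{pro}

\begin{proof}
Every report buys some quantity $q\in[0,1]$ at price $Dq^M$. Type $v$ can afford exactly the quantities $q\le x_D(v)$. On this range her utility $Mvq-Dq^M$ has derivative $M(v-Dq^{M-1})\ge0$, so $q=x_D(v)$ is a best choice.

The function $h$ of this auction is $h_D(v)=(M-1)(v/D)^a=(M-1)p_D(v)/v$ for $v\le D$, and $h_D(v)=M-D/v$ for $v\ge D$. It is continuous, has derivative $p_D(v)/v^2$ on both pieces, and equals $M-p_D(H)/H$ at $H$. This gives both equalities.
\end{proof}

The next lemma is the main step. Note that $p(H)\le H$ by~\eqref{eq:roi}.

\begin{lem}\label{lem:compare}
Let $(x,p)$ be truthful with $D:=p(H)>0$, and put
\[
 \Delta(v)=\int_v^H\frac{p(z)-p_D(z)}{z^2}\diff z\qquad(0<v\le H).
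\]
Then $v^{-a}\Delta(v)$ is non-decreasing. In particular $\Delta\le0$, since $\Delta(H)=0$.
\end{lem}

\begin{proof}
The two auctions charge the same amount at $H$. The upper bound in~\eqref{eq:bounds}, which is tight for $(x_D,p_D)$, therefore gives
\begin{equation}\label{eq:gap}
 \Delta(v)\le h_D(v)-h(v).
\end{equation}
For $v\le D$, the lower bound is also tight for $(x_D,p_D)$, so the right side is at most $(M-1)(p_D(v)-p(v))/v$. That is,
\begin{equation}\label{eq:key}
 a\Delta(v)+\frac{p(v)-p_D(v)}{v}\le0.
\end{equation}
Inequality~\eqref{eq:key} also holds for $v>D$: we have $p\le D=p_D$ on $[D,H]$ by Lemma~\ref{lem:mono}, so neither term is positive. The function $v^{-a}\Delta(v)$ is locally Lipschitz, and almost everywhere its derivative is $-v^{-a-1}$ times the left side of~\eqref{eq:key}. Hence it is non-decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Write $R(D)=\rev(p_D)$, which is positive for $D\in(0,H]$.

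\emph{Reduction to power-law auctions.}
The function $\psi$ is continuous, with $\psi(0)=-1$ and $\int_0^v\psi(t)\diff t=-v(1-F(v))$. By DMR, $\mathrm d\psi$ is a non-negative measure. Integration by parts gives
\begin{equation}\label{eq:dmr}
 \int_0^vt\diff\psi(t)=v\psi(v)+v(1-F(v))=v^2f(v).
\end{equation}
Let $(x,p)$ be truthful. If $p(H)\le0$, then $\rev(p)\le0$ by Lemma~\ref{lem:mono}, and every power-law auction does better. Otherwise let $D=p(H)$. By~\eqref{eq:dmr}, Fubini's theorem and Lemma~\ref{lem:compare},
\begin{equation}\label{eq:rev}
 \rev(p)-R(D)=\int_0^H\frac{p(v)-p_D(v)}{v^2}\int_0^vt\diff\psi(t)\diff v
 =\int_0^Ht\,\Delta(t)\diff\psi(t)\le0.
\end{equation}
Fubini's theorem applies because $p$ and $p_D$ are bounded, so $\int_0^H|p-p_D|f<\infty$.

\emph{The best threshold.}
Integrating by parts and substituting $v=sD$, we get
\[
 R(D)=\int_0^Dp_D'(v)(1-F(v))\diff v=(a+1)\int_0^1s^a\,D\,(1-F(sD))\diff s.
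\]
Therefore
\[
 R'(D)=-(a+1)\int_0^1s^a\psi(sD)\diff s=-(a+1)D^{-a-1}I(D).
\]
Since $\psi(0)=-1$, we have $I(D)<0$ for small $D>0$. Since $\int_0^H\psi=0$, the function $\psi$ vanishes at some $v_0>0$, and
\[
 I(H)=\int_0^H\psi(v)(v^a-v_0^a)\diff v>0,
\]
because the integrand is non-negative everywhere and positive near $0$. Let $D^*\in(0,H)$ be the first positive zero of $I$. Then $\psi(D^*)>0$, as otherwise $\psi\le0$ on $[0,D^*]$ and $I(D^*)<0$. So $I$ is negative on $(0,D^*)$ and positive on $(D^*,H]$, and $D^*$ is the unique maximizer of $R$. By~\eqref{eq:rev} and Proposition~\ref{prop:power}, the auction $(x_{D^*},p_{D^*})$ is optimal.

\emph{Uniqueness.}
Let $(x,p)$ be optimal. Then $D=p(H)$ equals $D^*$, and equality holds in~\eqref{eq:rev}. By~\eqref{eq:dmr}, the set $J=\{v>0:f(v)>0\}$ is an interval $(L,H]$. It contains $D$ because $\psi(D)>0$. For $v\in J$, the measure $t\diff\psi(t)$ has positive mass on $(0,v]$, so equality in~\eqref{eq:rev} forces $\Delta(t)=0$ for some $t\in(0,v]$. Lemma~\ref{lem:compare} then gives $\Delta(v)=0$.

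Thus $p=p_D$ almost everywhere on $J$. This extends to all of $J$, since $p$ is monotone, $p_D$ is continuous, and $p(H)=p_D(H)$. Now~\eqref{eq:gap} gives $x\le x_D$ on $J$. The reverse inequality follows from~\eqref{eq:roi} on $(L,D]$, and then from monotonicity on $[D,H]$.
\end{proof}

\section{Conclusion}

For one bidder with a public ex post ROI target and a continuous DMR density on a bounded interval, optimality of the power-law auction follows from a single comparison between auctions with the same largest payment. That comparison, Lemma~\ref{lem:compare}, is independent of the distribution. DMR makes the weights in~\eqref{eq:rev} non-negative and the choice of threshold unique. The argument does not determine the optimal auction without DMR, with several bidders, or with a private target.

\appendix

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

When $p(0)=0$, the report $0$ gives every type non-negative utility, so DSIC is the same as truthfulness. By Lemma~\ref{lem:mono}, it suffices to fix a non-decreasing, right-continuous $x$ and prove two claims: the rule~\eqref{eq:payment} is truthful, and at most one truthful payment rule vanishes at $0$. The first part follows the argument of~\cite{lv}. The second replaces their differential argument with an induction on a grid.

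\paragraph{The rule~\eqref{eq:payment} is truthful.}
Let
\[
 b(z)=M\myerson(z)-zx(z)=(M-1)zx(z)-M\int_0^zx(t)\diff t.
\]
This function is upper semicontinuous, so $r(v)=\max_{0\le z\le v}b(z)$ is attained. The function $r$ is non-decreasing, and $r(0)=0$. The rule $p=M\myerson-r$ vanishes at $0$, and it satisfies~\eqref{eq:roi} because $r\ge b$. Monotonicity of $x$ gives
\begin{equation}\label{eq:sandwich}
 w\bigl(x(v)-x(w)\bigr)\le\myerson(v)-\myerson(w)\le v\bigl(x(v)-x(w)\bigr)\qquad\text{for }w\le v.
\end{equation}

Fix $w<v$. The upper bound in~\eqref{eq:sandwich} and $r(v)\ge r(w)$ give~\eqref{eq:down}, so type $v$ does not gain by reporting $w$. If $r(v)=r(w)$, the lower bound shows that type $w$ does not gain by reporting $v$. Otherwise $r(v)=b(z)>0$ for some $z\in(w,v]$. Then $x(v)\ge x(z)>0$, and by~\eqref{eq:sandwich} and $M>1$,
\[
 p(v)=zx(z)+M\bigl(\myerson(v)-\myerson(z)\bigr)\ge zx(v)>wx(v).
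\]
In this case type $w$ cannot afford the report $v$.

\paragraph{The payment rule is unique.}
Let $(x,p)$ and $(x,\hat p)$ be truthful with $p(0)=\hat p(0)=0$, and put $e=p-\hat p$. Consider types $w$ and $v=w+\delta$, where $\delta>0$. If $w$ can afford $v$ under $\hat p$, then $\hat p(v)-\hat p(w)\ge Mw(x(v)-x(w))$. Subtracting this from~\eqref{eq:down} gives
\[
 e(v)\le e(w)+M\delta\bigl(x(v)-x(w)\bigr).
\]
If she cannot, then $e(v)<vx(v)-wx(v)\le\delta$. Starting from $e(0)=0$, induction on $k$ now gives
\[
 e(k\delta)\le\delta+M\delta\,x(k\delta)\qquad\text{whenever }k\delta\le H.
\]
For any $v\in(0,H]$, take $\delta=v/n$ and $k=n$, and let $n\to\infty$. This gives $p(v)\le\hat p(v)$. By symmetry, $p=\hat p$. \qed

\end{document}
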